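\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\pw}{\mathrm{pw}}
\newcommand{\tot}{\mathrm{tot}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{frontmatter}

\title{Exact Consensus Tracking Conditions for Perturbed Open Multi-Agent Systems under Piecewise Average Dwell Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An open multi-agent system (OMAS) with repelling interactions is known to track its leader if the switching obeys sufficiently strong piecewise average dwell time and activation time ratio conditions. We determine when given conditions of this type guarantee tracking. We consider linear agents, affine state jumps and finitely many arbitrary signed digraphs, and we measure the error at the terminal time, uniformly over horizons and admissible signals. Ultimately bounded tracking with an exponential transient holds if and only if lifted Lyapunov inequalities for the irreducible blocks of the error system are solvable with a negative rate and with multipliers that do not decrease along each chain of coupled blocks. Without perturbations, and with the switching conditions imposed only on the whole interval, asymptotic tracking holds if and only if the same is possible with multipliers that are constant along each chain. In both cases the inequalities give the exact worst-case rate. If the agents are not open-loop asymptotically stable and the jumps treat all state components alike, an eigenvalue test decides whether some negative coupling gain achieves tracking. Examples show that the direction of the coupling between blocks changes the answer, and that tracking with a non-exponential transient can occur at the critical rate.
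\end{abstract}

\begin{keyword}
Open multi-agent systems, switched systems, repelling interactions, piecewise average dwell time, converse Lyapunov theorems.
\end{keyword}

\end{frontmatter}

\section{Introduction}
In an open multi-agent system (OMAS), agents arrive and depart while the network is operating \citep{HM,FF}. Each migration may change the dimension of the state, displace the remaining agents and cut some of them off from the leader. A newcomer may also bring repelling interactions \citep{SAB}, which can make the network unstable for as long as they last. One therefore needs to know how frequent the migrations and how long the adverse periods may be before tracking is lost.

\citet{X22} modeled an OMAS as a multi-mode multi-dimensional ($M^3D$) system and studied it under piecewise average dwell time (ADT) conditions, which constrain the intervals ending at the terminal time. The work closest to ours is \citet{X25}. Its Theorem~1 gives ultimately bounded tracking under repelling interactions and non-vanishing perturbations, provided that a piecewise ADT condition and an activation time ratio condition hold. It gives asymptotic tracking of the unperturbed system if these conditions hold on the whole interval only. That theorem assumes a cooperative mode with a spanning tree, a majority of negative edges in every non-cooperative mode, and a large enough gain. Its conditions are only sufficient. So are the later conditions of \citet{SFD} for opposing interactions and the general criteria of \citet{HeM,Zhai,KCL}. In the converse direction, \citet{DT} proved that the multiple Lyapunov inequalities of ADT theory are equivalent to a bound on all solutions in terms of the elapsed time and the number of switchings. Their converse takes such a bound as its hypothesis. We start from tracking itself, and find that one family of Lyapunov functions with common constants cannot characterize it.

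Our contributions are the following.
\begin{enumerate}
\item Both parts of Theorem~1 of \citet{X25} are replaced by necessary and sufficient conditions, for the same switching classes and with no assumption on signs, connectivity or gain (Theorem~\ref{T1}). Tracking is understood uniformly and at the terminal time. In the perturbed part the transient is required to be exponential, as it is in their proof. The new ingredient is an ordering of the Lyapunov constants along chains of coupled blocks.
\item The worst-case amplification of the initial error over a horizon $T$ is determined up to a factor $e^{O(\sqrt T)}$ under the piecewise conditions, and up to a polynomial factor under the whole-interval conditions. In the first case a loss of at least $e^{cT^{1/3}}$ does occur.
\item For agents that are not open-loop asymptotically stable and jumps that treat all state components alike, the activation ratios for which some negative gain achieves tracking are found in closed form, for every ADT (Theorem~\ref{T2}). They can exceed those allowed by the ratio condition of \citet{X25} by any factor when edges are weighted.
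\end{enumerate}

Several tools are borrowed. Joining products of an irreducible matrix family with bounded loss is due to \citet{Feng}. Chains of simple algebras linked by the radical were used for a different growth problem by \citet{GZ}, and polynomial factors caused by reducibility are studied by \citet{CMS}. Kronecker lifting follows \citet{BN}. Cutting a path into a bounded number of pieces to obtain a bounded error is an idea of \citet{Bur}.

Section~\ref{S2} describes the model, Section~\ref{S3} contains the results and proofs, Section~\ref{S4} gives two examples, and Section~\ref{S5} concludes.

\textit{Notations}: $\|\cdot\|$ is the Euclidean or induced norm, and $x_+=\max(x,0)$. Inequalities between vectors are componentwise, and $\one$ is a vector of ones. The spectral abscissa of $F$ is $\alpha(F)$, equal to $-\infty$ for an empty matrix. The $q$-th Kronecker power of $F$ is $F^{\otimes q}$. The $q$-fold Kronecker sum $F^{[q]}$ is defined by $e^{F^{[q]}t}=(e^{Ft})^{\otimes q}$. The letters $C,c$ denote positive constants that may change from line to line and never depend on the signal or the horizon.

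\section{Preliminaries}\label{S2}
This section recalls the model of \citet{X25} and specifies the switching classes and the tracking properties.

\subsection{System formulation}
\noindent\textbf{1) Topology setting:}
The modes form a finite set $\cP$. Mode $\phi$ has a leader $0$ and a nonempty finite set $\cV_\phi$ of followers. The edge from follower $v'$ to follower $v\neq v'$ has a real weight $a_{vv'}(\phi)$, and the edge from the leader to $v$ has a real weight $d_v(\phi)$. Negative weights are repelling, and weight zero means no edge. The grounded repelling Laplacian $Z_\phi$ has off-diagonal entries $-a_{vv'}(\phi)$ and diagonal entries $d_v(\phi)+\sum_{v'}a_{vv'}(\phi)$.

We fix a partition $\cP=\cP_s\cup\cP_u$ with $\cP_s\ne\emptyset$. The time spent in $\cP_u$ will be limited. In \citet{X25}, $\cP_s$ consists of the cooperative modes with a spanning tree rooted at the leader. Here the partition is arbitrary.

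\noindent\textbf{2) Agent dynamics:}
Let $\sigma$ be a right-continuous signal on $[t_0,t_f]$ with finitely many switching instants $t_1<t_2<\cdots$. The leader obeys $\dot\xi_0=A\xi_0$ with $A\in\mathbb R^{p\times p}$, and
\begin{align*}
\dot\xi_v=A\xi_v&+\varrho\sum_{v'}a_{vv'}(\sigma)(\xi_v-\xi_{v'})\\
&+\varrho\,d_v(\sigma)(\xi_v-\xi_0)+h_v .
\end{align*}
As in \citet{X25}, the stacked error $\varepsilon=(\xi_v-\xi_0)_{v\in\cV_\sigma}$ solves the $M^3D$ system
\begin{equation}\label{err}
\begin{aligned}
\dot\varepsilon&=F_\sigma\varepsilon+h,\qquad F_\phi=I\otimes A+\varrho Z_\phi\otimes I_p,\\
\varepsilon(t_k)&=J_{\sigma(t_k)\sigma(t_k^-)}\,\varepsilon(t_k^-)+\Phi_k .
\end{aligned}
\end{equation}
The matrices $J_{\psi\phi}$, $\psi\ne\phi$, describe the change of size and the state-dependent impulses. They are arbitrary and may be rectangular or singular. The perturbations satisfy $\|h(t)\|\le\overline h$ and $\|\Phi_k\|\le\overline\Phi$.

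We speak of \emph{pure migration} if $J_{\psi\phi}$ keeps the errors of the agents in $\cV_\phi\cap\cV_\psi$ and assigns zero to the newcomers. The initial error of a newcomer is then part of $\Phi_k$.

\subsection{Related concepts}
A \emph{word} $w$ is a finite sequence of sojourns of positive length, with consecutive sojourns in different modes. We identify a signal on $[t_0,t_f]$ with its word and take $t_f$ not to be a switching instant; a final jump would only change constants. Let $T(w)$ be the duration, $N(w)$ the number of switchings, and $T_s(w)$, $T_u(w)$ the times spent in $\cP_s$, $\cP_u$. Fix $\tau>0$ and $\theta\in(0,1)$, and define the \emph{excess}
\[
B(w)=\big(N(w)-T(w)/\tau,\ T_u(w)-\theta T(w)\big)\in\mathbb R^2 .
\]
Write $B(s,t)$ for the excess of the restriction to $(s,t)$.

\begin{definition}\label{D1}
Let $K=(K_1,K_2)\ge0$. The \emph{piecewise class} $\cW_\pw(K)$ consists of the words with $B(s,t_f)\le K$ for all $s\in[t_0,t_f)$. The \emph{whole-interval class} $\cW_\tot(K)$ consists of the words with $B(t_0,t_f)\le K$. The symbol $*$ stands for either $\pw$ or $\tot$.
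\end{definition}

\begin{remark}\label{R1}
In the notation of \citet{X25}, put $\theta=(\tilde\gamma-\overline\gamma_s)/(\overline\gamma_u-\overline\gamma_s)$. Their ratio and ADT conditions then read $T_u\le\theta T$ and $N\le\hat N_0+T/\tau$ on every $[t_j,t_f]$. Since $B(\cdot,t_f)$ is affine between switchings, these signals form a class between $\cW_\pw(0)$ and $\cW_\pw((\hat N_0+1,0))$. Imposing the conditions for $j=0$ only gives $\cW_\tot((\hat N_0,0))$. Our criteria do not depend on $K$, so they apply to exactly these classes.
\end{remark}

\begin{definition}\label{D2}
The OMAS achieves \emph{ultimately bounded tracking} on a class of words if there are $\beta\in\mathcal{KL}$ and $\epsilon\ge0$ such that
\begin{equation}\label{track}
\|\varepsilon(t_f)\|\le\beta(\|\varepsilon(t_0)\|,t_f-t_0)+\epsilon
\end{equation}
for all words in the class, all initial errors and all perturbations within the given bounds. Tracking is \emph{asymptotic} if $\epsilon=0$. It has an \emph{exponential transient} if $\beta(r,t)=Ce^{-\kappa t}r$ with $\kappa>0$.
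\end{definition}

The estimate is required at $t_f$ because an admissible word may start with an arbitrarily long sojourn in an unstable mode. Remark~\ref{R3} gives an estimate at intermediate times.

Let $M(w)$ be the transition matrix of \eqref{err} along $w$ without perturbations, and let
\[
H_*(T,K)=\sup\{\|M(w)\|: w\in\cW_*(K),\ T(w)=T\}.
\]
Taking zero perturbations in \eqref{track} gives $H_*(T,K)\le(\beta(r,T)+\epsilon)/r$ for all $r>0$. Hence
\begin{equation}\label{nec}
\text{tracking on }\cW_*(K)\ \Longrightarrow\ \lim_{T\to\infty}H_*(T,K)=0,
\end{equation}
and an exponential transient implies $H_*(T,K)\le Ce^{-\kappa T}$.

\section{Main results}\label{S3}
We first decompose the error system, then bound $H_*$ from both sides, and finally derive the tracking criteria.

Let $X$ be the orthogonal direct sum of the error spaces of all modes, and let $\Pi_\phi$ project onto the summand of mode $\phi$. Extend $F_\phi$, $J_{\psi\phi}$ and $M(w)$ by zero to operators on $X$. If $w$ ends in the mode in which $w'$ begins, let $ww'$ be their concatenation, with the two adjacent sojourns merged. Then $M(w')M(w)=M(ww')$, and $T$ and $B$ are additive. Otherwise $M(w')M(w)=0$.

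Let $\cA$ be the real algebra generated by all $\Pi_\phi$, $F_\phi$ and $J_{\psi\phi}$. It is spanned by the matrices $M(w)$. Indeed, their span is a closed subalgebra of $\cA$, and it contains the generators, as one sees by differentiating in the sojourn lengths and letting them tend to zero.

By Wedderburn's principal theorem \citep[Ch.~11]{Pierce}, a finite-dimensional real algebra is the direct sum of a semisimple subalgebra and a nilpotent ideal. Thus
\begin{equation}\label{wed}
\cA=\cS_1\oplus\cdots\oplus\cS_{n_0}\oplus\cR,\qquad\cR^\nu=\{0\},
\end{equation}
for some $\nu\ge1$. Here $\cR$ is an ideal, each $\cS_i$ is a simple algebra with identity $E_i$, and $\cS_i\cS_j=\{0\}$ for $i\ne j$. The projections $\pi_i:\cA\to\cS_i$ are homomorphisms. Also $\sum_iE_i=I$, because $I-\sum_iE_i$ is an idempotent in $\cR$.

\begin{definition}
\emph{Block} $i$ is the $M^3D$ system with state spaces $X_{i\phi}=\pi_i(\Pi_\phi)X$ whose matrices $F_{i\phi}$, $J_{i\psi\phi}$ are the restrictions of $\pi_i(F_\phi)$, $\pi_i(J_{\psi\phi})$, written in orthonormal bases. A \emph{chain} is a sequence $(i_1,\dots,i_m)$, $m\ge1$, with $i_r\ne i_{r+1}$ and
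\[
E_{i_m}\cA E_{i_{m-1}}\cdots\cA E_{i_1}\ne\{0\}.
\]
We write $i\preceq j$ if $E_j\cA E_i\ne\{0\}$.
\end{definition}

Each block is a direct sum of copies of one irreducible system. Since $E_j\cA E_i\subseteq\cR$ for $i\neq j$, chains have length at most $\nu$, so there are finitely many. The transition matrix $M_i(w)$ of block $i$ satisfies
\[
\|M_i(w)\|\le\|\pi_i(M(w))\|\le C\|M_i(w)\| .
\]
Call $w$ \emph{visible} in block $i$ if $M_i(w)\ne0$. Call block $i$ \emph{persistent} if $X_{i\phi}\ne\{0\}$ for some $\phi\in\cP_s$. Fix $\omega\ge0$ such that $\|F_{i\phi}\|\le\omega$ and $\|J_{i\psi\phi}\|\le e^\omega$ for all indices.

When the migrations tell the agents apart, blocks and chains can be read from the topology. The \emph{union digraph} has all followers as vertices and contains each edge between followers that is present in some mode.

\begin{lemma}\label{Lgraph}
Let $p=1$ and $\varrho\ne0$, let the migration be pure, and suppose that for any two followers some mode contains exactly one of them. Then \eqref{wed} can be chosen so that the blocks correspond to the strongly connected components of the union digraph, $F_{i\phi}$ is the principal submatrix of $F_\phi$ on component $i$, and $i\preceq j$ means that component $j$ is reachable from component $i$.
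\end{lemma}
\begin{pf}
The space $X$ has the coordinate basis $e_{v\phi}$, $v\in\cV_\phi$. The matrix $J_{\phi\psi}J_{\psi\phi}$ projects onto the $e_{v\phi}$ with $v\in\cV_\phi\cap\cV_\psi$. By hypothesis, products of these projectors and of their complements in $\Pi_\phi$ give every rank-one coordinate projector. Multiplying a generator by these on both sides isolates each of its nonzero entries. Hence $\cA$ is spanned by the matrix units that send $e_{v\phi}$ to $e_{v'\psi}$, where $v'=v$ or $v'$ is reachable from $v$. The units within one component span a full matrix algebra, and the remaining units span a nilpotent ideal. $\blacksquare$
\end{pf}

The next lemma shows that the growths of the blocks of a chain can be realized one after another.

\begin{lemma}\label{Lglue}
There are a finite set $\mathcal C$ of words, called connectors, and $L\ge1$ with $T(y)\le L$ and $\|B(y)\|\le L$ for $y\in\mathcal C$, such that the following hold.

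\noindent(a) If $w,w'$ are visible in block $i$, then for some $y\in\mathcal C$,
\[
\|M_i(wyw')\|\ge e^{-L}\|M_i(w)\|\,\|M_i(w')\|.
\]
(b) If $(i_1,\dots,i_m)$ is a chain and each $w_r$ is visible in block $i_r$, then for some $y_1,\dots,y_{m-1}\in\mathcal C$,
\[
\|M(w_1y_1\cdots y_{m-1}w_m)\|\ge e^{-L}\prod_{r}\|M_{i_r}(w_r)\|.
\]
\end{lemma}
\begin{pf}
Choose $\mathcal C$ so that the $M(y)$, $y\in\mathcal C$, form a basis of $\cA$. The products found below are nonzero, so the corresponding concatenations are defined.

(a) If $0\ne S\in\cS_i$, then by simplicity
\begin{equation}\label{simple}
E_i=\sum_kS'_kSS''_k\quad\text{for some }S'_k,S''_k\in\cS_i .
\end{equation}
Hence $\tilde S\cS_iS\ne\{0\}$ whenever $0\ne\tilde S\in\cS_i$. The continuous function $\max_{y}\|\tilde S\pi_i(M(y))S\|$ therefore has a positive minimum on $\|S\|=\|\tilde S\|=1$. Homogeneity gives (a).

(b) Put $\cR^0=\cA$. Among the tuples $(k_0,\dots,k_m)$ of nonnegative integers with
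\[
\cR^{k_m}E_{i_m}\cR^{k_{m-1}}\cdots E_{i_1}\cR^{k_0}\ne\{0\},
\]
choose one with the largest sum. This is possible because the zero tuple qualifies and $\cR$ is nilpotent. For $G_r\in\cR^{k_r}$ and $Y_r\in\cA$, consider
\[
\Theta=G_m(E_{i_m}Y_mE_{i_m})G_{m-1}\cdots(E_{i_1}Y_1E_{i_1})G_0 .
\]
If some $Y_r\in\cR$, then $Y_rE_{i_r}G_{r-1}\in\cR^{k_{r-1}+1}$, so $\Theta=0$ by maximality. By multilinearity,
\[
\Theta=G_mS_mG_{m-1}\cdots S_1G_0,\qquad S_r=\pi_{i_r}(Y_r).
\]
Suppose that all $S_r\ne0$. Insert \eqref{simple}, with $S=S_r$, for each $E_{i_r}$ in a nonzero product $G_mE_{i_m}\cdots E_{i_1}G_0$. Since the $\cR^k$ are ideals, it follows that $\Theta\ne0$ for some choice of the $G_r$. By compactness and homogeneity,
\[
\max_{\|G_0\|,\dots,\|G_m\|\le1}\|\Theta\|\ge c\prod_r\|S_r\| .
\]
Now take $Y_r=M(w_r)$. Expand each $E_{i_{r+1}}G_rE_{i_r}$, $1\le r<m$, in the basis $M(y)$. The coefficients and the two outer factors of $\Theta$ are bounded, so one term of the expansion gives (b) for $L$ large enough. $\blacksquare$
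\end{pf}

A word can also be shortened in any proportion with a bounded error. We use the theorem of \citet{SW}: given $n$ non-atomic probability measures on an interval and $\zeta\in[0,1]$, some union of at most $n$ subintervals has measure $\zeta$ under each of them.

\begin{lemma}\label{Lshrink}
There is $C$ such that for every word $w$ visible in block $i$ and every $\zeta\in(0,1]$, some word $w'$ satisfies
\begin{gather*}
|T(w')-\zeta T(w)|\le C,\qquad\|B(w')-\zeta B(w)\|\le C,\\
\ln\|M_i(w')\|\ge\zeta\ln\|M_i(w)\|-C .
\end{gather*}
\end{lemma}
\begin{pf}
Let $x(\cdot)$ be a trajectory of block $i$ along $w$ with initial norm $1$ and final norm $\|M_i(w)\|$. It never vanishes. Put $f=\ln\|x\|$. Insert a unit interval into the time axis at each switching. On it, let the running totals $T$ and $T_u$ stay constant, and interpolate $N$ and $f$ linearly. Then $T$, $T_u$, $N$ and $\omega(T+N)-f$ are continuous and nondecreasing.

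Apply the theorem just quoted to the nonconstant ones, after normalization. We obtain at most four disjoint intervals over which the increments of each of $T,T_u,N,f$ add up to $\zeta$ times its total increment. At each end of each interval, discard the part that lies in an inserted interval. This leaves $T$ and $T_u$ unchanged, lowers $N$ by at most $8$, and lowers the sum of the increments of $f$ by at most $8\omega$. Between one and four subwords remain. On each, $\ln\|M_i\|$ is at least the increment of $f$. Join them by Lemma~\ref{Lglue}(a). $\blacksquare$
\end{pf}

We now assign a multiplier to each of the two switching constraints, separately at each position of a chain.

\begin{definition}\label{Dfeas}
Vectors $\lambda_1,\dots,\lambda_m\in\mathbb R^2_{\ge0}$ are \emph{$\pw$-ordered} if $\lambda_1\le\dots\le\lambda_m$, and \emph{$\tot$-ordered} if $\lambda_1=\dots=\lambda_m$. A number $\gamma$ is \emph{$*$-feasible} if every chain $(i_1,\dots,i_m)$ has $*$-ordered multipliers such that, for each $r$,
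\begin{equation}\label{feas}
\sup_w\ \|M_{i_r}(w)\|\,e^{-\gamma T(w)-\lambda_r\cdot B(w)}<\infty ,
\end{equation}
the supremum being over all words. Let $\Lambda_*$ be the infimum of the $*$-feasible numbers.
\end{definition}

\begin{lemma}\label{Lup}
If $\gamma$ is $*$-feasible, there is $C$ such that for all $T>0$ and $K\ge0$,
\[
H_*(T,K)\le Ce^{C\|K\|}(1+T)^{\nu-1}e^{\gamma T}.
\]
\end{lemma}
\begin{pf}
A word $w\in\cW_*(K)$ of duration $T$ has at most $K_1+T/\tau$ switchings. Cut it, away from the switchings, into $n\le C(1+T+K_1)$ pieces, each of duration at most $1$ and with at most one switching. Their transition matrices $G_k$ are bounded, and $G_k=\sum_i\pi_i(G_k)+R_k$ with bounded $R_k\in\cR$.

Expand $M(w)=G_n\cdots G_1$. Terms with $\nu$ or more factors from $\cR$ vanish. Since $\cS_i\cS_j=\{0\}$ for $i\ne j$, what remains is a sum of at most $Cn^{\nu-1}$ terms
\[
\pi_{i_m}(M(w_m))R_{k_{m-1}}\cdots R_{k_1}\pi_{i_1}(M(w_1)),\quad m\le\nu .
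\]
Here $w_1,\dots,w_m$ are the parts of $w$ left after removing the pieces $k_1<\dots<k_{m-1}$. An empty part contributes $E_{i_r}$ and has zero duration and excess.

Such a term vanishes unless $(i_1,\dots,i_m)$ becomes a chain when equal neighbors are merged. Use the multipliers of that chain, repeated at merged positions. By \eqref{feas}, the term has norm at most $C\exp(\gamma T+\sum_r\lambda_r\cdot B(w_r))$. With $\lambda_0=0$,
\[
\sum_r\lambda_r\cdot B(w_r)=\sum_l(\lambda_l-\lambda_{l-1})\cdot\sum_{r\ge l}B(w_r).
\]
The differences are nonnegative, and for $*=\tot$ only $l=1$ contributes. The inner sum differs by a bounded amount from $B(s,t_f)$, where $s$ is the start of $w_l$. So the right-hand side is at most $C(1+\|K\|)$. Summing the terms proves the lemma. $\blacksquare$
\end{pf}

The following converse is the central step. Put $\rho_\pw(T)=\sqrt T$ and $\rho_\tot(T)=1$.

\begin{lemma}\label{Llow}
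There are constants $C$ and $T_0$, independent of $\gamma$, with the following property. If $\gamma$ is not $*$-feasible, there is $\hat\gamma>\gamma$ such that for all $\gamma'\in[\gamma,\hat\gamma]$ and $T\ge T_0$,
\[
\ln H_*(T,0)\ge\gamma'T-C(1+|\gamma'|)\rho_*(T).
\]
\end{lemma}
\begin{pf}
\textit{Step 1: choice of a chain.}
Take a shortest chain $(i_1,\dots,i_m)$ that has no $*$-ordered multipliers satisfying \eqref{feas}. Always $\|M_i(w)\|\le e^{\omega(T(w)+N(w))}$. A word visible in a non-persistent block has $T_u=T$. Such a block therefore satisfies \eqref{feas} with the multiplier $(a,b)\ge0$ whenever
\[
a\ge\omega,\qquad(1-\theta)b\ge\omega-\gamma+a/\tau .
\]
Hence the chain has a persistent block, at some position $r_0$. For $*=\pw$ we can take $r_0=m$. Otherwise the multipliers of the shorter chain $(i_1,\dots,i_{m-1})$ could be extended by a large $\lambda_m$.

\textit{Step 2: separation.}
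Let $\mathcal I=\{1,\dots,m\}$ for $*=\pw$ and $\mathcal I=\{1\}$ for $*=\tot$. To each position $r$ and each word $w$ visible in block $i_r$, attach the vector $(g,(z_l)_{l\in\mathcal I})$ given by
\begin{align*}
g&=\ln\|M_{i_r}(w)\|-\gamma T(w)-L(1+|\gamma|),\\
z_l&=B(w)+L\one\ \text{ if }l\le r,\qquad z_l=0\ \text{ if }l>r .
\end{align*}
Let $\mathcal Q$ be the convex cone generated by these vectors. Let $\mathcal O$ be the open cone on which $g>0$ and all $z_l<0$.

Suppose that the two cones are disjoint. Then there are $\eta_0\ge0$ and $\eta_l\in\mathbb R^2_{\ge0}$, not all zero, with $\eta_0g\le\sum_l\eta_l\cdot z_l$ on $\mathcal Q$. A long sojourn in a mode of $\cP_s$ visible in block $i_{r_0}$ has all $z_l<0$, so $\eta_0>0$. The multipliers $\lambda_r=\sum_{l\in\mathcal I,\,l\le r}\eta_l/\eta_0$ are then $*$-ordered and satisfy \eqref{feas}, a contradiction.

Thus a finite nonnegative combination of the vectors lies in $\mathcal O$. Because $\mathcal O$ is an open cone, we may assume that every position occurs in it and that the coefficients are positive integers. Let $g_0>0$ be its first coordinate. Repeat each word $n$ times its coefficient, and join the words at position $r$ into one word $W_r$ by Lemma~\ref{Lglue}(a). The terms with $L$ in $g$ and $z_l$ cover one connector per word. Hence, with $D_n=\sum_rT(W_r)$,
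\begin{gather*}
\sum_{r\ge l}B(W_r)\le0\quad(l\in\mathcal I),\\
\sum_r\ln\|M_{i_r}(W_r)\|\ge\gamma D_n+ng_0 .
\end{gather*}
The ratio $D_n/n$ stays between two positive numbers. So $D_n\to\infty$, and the last sum is at least $\hat\gamma D_n$ for some $\hat\gamma>\gamma$ independent of $n$.

Given $D>0$, take $n$ with $D_n\ge D$ and apply Lemma~\ref{Lshrink} to each $W_r$ with $\zeta=D/D_n$. We get words $U_r$ such that, for $\gamma'\le\hat\gamma$ and $l\in\mathcal I$,
\begin{equation}\label{U}
\begin{gathered}
\Big|\sum_rT(U_r)-D\Big|\le C,\qquad\sum_{r\ge l}B(U_r)\le C\one,\\
\sum_r\ln\|M_{i_r}(U_r)\|\ge\gamma'D-C .
\end{gathered}
\end{equation}
From here on, no constant depends on $\gamma$ or $D$.

\textit{Step 3: a word of duration $T$.}
Let $C_1$ be a large integer, fixed in Step~4, and let $T$ be large. The constants denoted by $C$ below do not depend on $C_1$. For $*=\tot$ take $k=1$ and $D=T-C_1$. For $*=\pw$ take $k=D=\lfloor\sqrt T\rfloor-C_1$.

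For each $r$, join $k$ copies of $U_r$ by Lemma~\ref{Lglue}(a). The resulting $m$ words have total duration $T_1$ with $|T_1-kD|\le Ck$. Thus $\ell=T-T_1-mL$ satisfies
\[
(C_1-C)k\le\ell\le C_2k
\]
for some constant $C_2$. Use Lemma~\ref{Lglue}(a) to append to the word at position $r_0$ a sojourn of length $\ell$ in a mode of $\cP_s$ visible in block $i_{r_0}$. The block transition matrix of this sojourn has norm at least $e^{-\omega\ell}$. Join the $m$ words by Lemma~\ref{Lglue}(b). Finally, prolong the last sojourn by at most $mL$ to obtain a word $W$ of duration exactly $T$. This changes $\ln\|M\|$ and the excess by bounded amounts. By \eqref{U},
\[
\ln\|M(W)\|\ge\gamma'kD-C_3k,\qquad0\le T-kD\le C_3k,
\]
for some constant $C_3$. Since $k\le\rho_*(T)$, it remains to show that $W\in\cW_*(0)$.

\textit{Step 4: admissibility.}
The appended sojourn has excess $-\ell(1/\tau,\theta)$. For $*=\tot$, the rest of $W$ has excess at most $C\one$ by \eqref{U}. So $B(W)\le0$ if $C_1$ is large.

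For $*=\pw$, the appended sojourn is at the end of $W$. A terminal segment starting inside it has negative excess. Any other terminal segment consists of this sojourn, $j\le k$ full copies of some $U_r$, $k$ copies of each later $U_l$, at most $Ck$ connectors, and a part of one more copy or connector. By \eqref{U}, the full copies have total excess
\[
j\sum_{l\ge r}B(U_l)+(k-j)\sum_{l>r}B(U_l)\le Ck\one .
\]
Also by \eqref{U}, with $l=1$, we have $\sum_r(T(U_r)+N(U_r))\le Ck$. So the partial copy has excess at most $Ck\one$, as do the connectors. The excess of the segment is thus at most $Ck\one-\ell(1/\tau,\theta)$, which is negative if $C_1$ is large. $\blacksquare$
\end{pf}

Condition \eqref{feas} can be expressed by matrix inequalities. Let $\chi_\phi=1$ on $\cP_u$ and $\chi_\phi=0$ on $\cP_s$. For a rate $\gamma$ and a multiplier $\lambda=(a,b)$, put
\[
\gamma_\phi=\gamma-a/\tau+b(\chi_\phi-\theta).
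\]
The \emph{Lyapunov inequalities of order $q$} for block $i$ ask for matrices $Q_\phi>0$ such that
\begin{equation}\label{LMI}
\begin{aligned}
(F_{i\phi}^{[q]})^\top Q_\phi+Q_\phi F_{i\phi}^{[q]}&\le2q\gamma_\phi Q_\phi,\\
(J_{i\psi\phi}^{\otimes q})^\top Q_\psi J_{i\psi\phi}^{\otimes q}&\le e^{2qa}Q_\phi\quad(\psi\ne\phi).
\end{aligned}
\end{equation}
Modes with $X_{i\phi}=\{0\}$ are omitted. For fixed $\gamma$ and $\lambda$ these inequalities are linear. Let $\Lambda_*^q$ be the infimum of the $\gamma$ for which every chain has $*$-ordered multipliers $\lambda_r$ such that \eqref{LMI} is solvable for each block $i_r$ with $\lambda=\lambda_r$.

\begin{lemma}\label{LLMI}
For every $q\ge1$, $\Lambda_*\le\Lambda_*^q$. If $\gamma$ is $*$-feasible, there is $C$ such that $\Lambda_*^q\le\gamma+C\ln(q+1)/q$ for all $q\geq 1$.
\end{lemma}
\begin{pf}
Under \eqref{LMI}, $V_\phi(x)=((x^{\otimes q})^\top Q_\phi x^{\otimes q})^{1/(2q)}$ is comparable to $\|x\|$. It grows at rate at most $\gamma_\phi$ in mode $\phi$, and by a factor at most $e^a$ at a switching. Since
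\begin{equation}\label{id}
aN(w)+\int_{t_0}^{t_f}\gamma_{\sigma(t)}\,dt=\gamma T(w)+\lambda\cdot B(w),
\end{equation}
we obtain \eqref{feas}, and hence the first claim.

Conversely, let block $i$ satisfy \eqref{feas} with $\lambda=(a,b)$. Put $P=|\cP|$ and
\[
\bar F_\phi=F_{i\phi}-\Big(\gamma_\phi+\frac{P}{2q}\Big)I,\qquad\bar J_{\psi\phi}=e^{-a}J_{i\psi\phi}.
\]
By \eqref{id}, the transition matrices of this system satisfy $\|\bar M(w)\|^{2q}\le C^{2q}e^{-PT(w)}$. Define $Q_\phi$ by integrating $(\bar M(w)^{\otimes q})^\top\bar M(w)^{\otimes q}$ over all sojourn lengths and summing over all mode sequences that start at $\phi$. This converges, since $\sum_k(P-1)^kP^{-k-1}<\infty$. Separating the first sojourn gives, with the Hurwitz matrix $G=\bar F_\phi^{[q]}$,
\begin{align*}
Q_\phi&=\int_0^\infty e^{G^\top t}Y_\phi e^{Gt}dt,\\
Y_\phi&=I+\sum_{\psi\ne\phi}(\bar J_{\psi\phi}^{\otimes q})^\top Q_\psi\bar J_{\psi\phi}^{\otimes q}.
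\end{align*}
Thus $Q_\phi>0$ and $G^\top Q_\phi+Q_\phi G<0$.

To compare $Y_\phi$ with $Q_\phi$, let $\mathcal F\subset L^2(0,\infty)$ be the span of the entries of $e^{Gt}$, and let $n=\dim X$. The entries of $e^{\bar F_\phi t}$ span a space of dimension at most $n$, so $\dim\mathcal F\le(q+1)^n$. Differentiation maps $\mathcal F$ into itself. Its eigenvalues there are eigenvalues of $G$, so they have modulus at most $Cq$. For an orthonormal basis $f_j$ of $\mathcal F$,
\[
\sum_jf_j(0)^2=-2\sum_j\langle\dot f_j,f_j\rangle\le\Omega:=C(q+1)^{n+1},
\]
because the middle sum is the trace of differentiation. We take the same $\Omega\ge1$ for all modes, chains and positions. By the Cauchy--Schwarz inequality, $f(0)^2\le\Omega\int_0^\infty f^2$ for $f\in\mathcal F$. Applying this to the coordinates of $Y_\phi^{1/2}e^{Gt}x$ gives $Y_\phi\le\Omega Q_\phi$.

Therefore \eqref{LMI} holds with the same $b$, with $a+(\ln\Omega)/(2q)$ in place of $a$, and with $\gamma+(P+\tau^{-1}\ln\Omega)/(2q)$ in place of $\gamma$. All multipliers are shifted equally, so they remain ordered. $\blacksquare$
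\end{pf}

We can now state the main result.

\begin{thm}\label{T1}
Consider the OMAS \eqref{err} with $\cP_s\ne\emptyset$, $\tau>0$, $\theta\in(0,1)$ and any $K\ge0$. The numbers $\Lambda_\pw\le\Lambda_\tot$ are finite, and there is $C$ such that for all $q\ge1$ and all large $T$,
\begin{gather}
0\le\Lambda_*^q-\Lambda_*\le C\ln(q+1)/q,\label{rateq}\\
e^{-C\sqrt T}\le e^{-\Lambda_\pw T}H_\pw(T,K)\le CT^{\nu-1},\label{Hpw}\\
C^{-1}\le e^{-\Lambda_\tot T}H_\tot(T,K)\le CT^{\nu-1}.\label{Htot}
\end{gather}
Moreover, the following hold.

\noindent(i) Ultimately bounded tracking with an exponential transient holds on $\cW_\pw(K)$ if and only if $\Lambda_\pw<0$. Equivalently, for some $q$ and some $\gamma<0$, \eqref{LMI} is solvable along every chain with nondecreasing multipliers. In that case, for each $\kappa\in(0,-\Lambda_\pw)$ there is $C_\kappa$, independent of $K$, such that
\begin{multline}\label{ISS}
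\|\varepsilon(t_f)\|\le C_\kappa e^{C_\kappa\|K\|}\Big(e^{-\kappa(t_f-t_0)}\|\varepsilon(t_0)\|\\
+\frac{\overline h}{\kappa}+\Big(K_1+\frac1{\kappa\tau}\Big)\overline\Phi\Big).
\end{multline}
If $\Lambda_\pw>0$, then \eqref{track} fails for every $\beta$ and $\epsilon$.

\noindent(ii) For $\overline h=\overline\Phi=0$, asymptotic tracking holds on $\cW_\tot(K)$ if and only if $\Lambda_\tot<0$. Equivalently, for some $q$ and some $\gamma<0$, \eqref{LMI} is solvable along every chain with a constant multiplier. The convergence is then exponential.
\end{thm}
\begin{pf}
The number $\omega+\omega/\tau$ is feasible, with all multipliers equal to $(\omega,0)$. A constant signal in a mode $\phi\in\cP_s$ belongs to every class, so by Lemma~\ref{Lup} each feasible number is at least $\alpha(F_\phi)$. Thus $\Lambda_*$ is finite. Constant multipliers are nondecreasing, so $\Lambda_\pw\le\Lambda_\tot$.

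Every number above $\Lambda_*$ is feasible. If $\Lambda_*$ itself were not, Lemma~\ref{Llow} would give growth at a rate $\hat\gamma>\Lambda_*$. This contradicts Lemma~\ref{Lup} applied to a number in $(\Lambda_*,\hat\gamma)$. So $\Lambda_*$ is feasible. Lemma~\ref{LLMI} now gives \eqref{rateq}, and Lemma~\ref{Lup} gives the upper bounds in \eqref{Hpw} and \eqref{Htot}. The lower bounds follow from $H_*(T,K)\ge H_*(T,0)$ and Lemma~\ref{Llow} with $\gamma'=\gamma\uparrow\Lambda_*$.

The necessity of $\Lambda_*<0$ in (i) and (ii), and the last claim of (i), follow from these lower bounds, \eqref{nec} and the sentence after \eqref{nec}. The equivalence with \eqref{LMI} follows from \eqref{rateq}. Sufficiency in (ii) follows from Lemma~\ref{Lup}.

For sufficiency in (i), note that every terminal segment of a word in $\cW_\pw(K)$ is again in $\cW_\pw(K)$. By Lemma~\ref{Lup}, the transition matrix from $s$ to $t_f$ has norm at most $C_\kappa e^{C_\kappa\|K\|}e^{-\kappa(t_f-s)}$. The $j$-th switching counted backwards from $t_f$ is at distance at least $\tau(j-K_1)_+$ from $t_f$, and
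\[
\sum_{j\ge1}e^{-\kappa\tau(j-K_1)_+}\le K_1+\frac1{\kappa\tau}.
\]
The variation of constants formula for \eqref{err} then gives \eqref{ISS}. $\blacksquare$
\end{pf}

\begin{remark}\label{R2}
The quadratic functions of \citet{X25} solve \eqref{LMI} for the undecomposed system with $q=1$, $a=\ln\mu$, $b=\overline\gamma_u-\overline\gamma_s$ and $\gamma=\tilde\gamma+(\ln\mu)/\tau$. Their ADT condition, in the strict form needed for a finite ultimate bound, says that $\gamma<0$. Since $\|M_i(w)\|\le C\|M(w)\|$, all blocks then satisfy \eqref{feas} with one multiplier. So their hypotheses imply $\Lambda_\pw\le\Lambda_\tot<0$. More generally, an argument with one family of Lyapunov functions and common constants $\mu,\overline\gamma_s,\overline\gamma_u$ uses only the totals $N,T_s,T_u$, and so proves decay on $\cW_\tot(K)$. No such argument, quadratic or not, can succeed when $\Lambda_\pw<0\le\Lambda_\tot$.
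\end{remark}

\begin{remark}\label{R3}
If $\Lambda_\pw<0$, then \eqref{ISS} applies to every signal at every non-switching time $t>t_0$. One takes $t_f=t$ and $K=\sup_{s<t}B(s,t)$ componentwise. Also, the proof of Theorem~\ref{T1} does not use the form of $F_\phi$, so the theorem holds for every linear $M^3D$ system with finitely many modes.
\end{remark}

If the gain is free, the criterion reduces to eigenvalues. Suppose that $J_{\psi\phi}=\Xi_{\psi\phi}\otimes I_p$ for some matrices $\Xi_{\psi\phi}$. Decompose the \emph{network system}, which has flow matrices $\varrho Z_\phi$ and jump matrices $\Xi_{\psi\phi}$. Its algebra is the same for all $\varrho\ne0$. Write $\varrho Z_{i\phi}$ for the flow matrices of its blocks, and put
\begin{gather*}
s_i=\max_{\phi\in\cP_s}\alpha(-Z_{i\phi}),\qquad u_i=\max_{\phi\in\cP}\alpha(-Z_{i\phi}),\\
\Gamma_\pw=\max\{\theta u_i+(1-\theta)s_j: i\preceq j\},\\
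\Gamma_\tot=\max\{\theta u_i+(1-\theta)s_j: i\preceq j\text{ or }j\preceq i\}.
\end{gather*}
If the network system satisfies the hypotheses of Lemma~\ref{Lgraph}, these numbers involve only principal submatrices of the $Z_\phi$ and reachability in the union digraph.

\begin{thm}\label{T2}
Let $\alpha(A)\ge0$ and $J_{\psi\phi}=\Xi_{\psi\phi}\otimes I_p$, and fix any $\tau>0$, $\theta\in(0,1)$ and $K\ge0$. Some gain $\varrho<0$ gives ultimately bounded tracking on $\cW_\pw(K)$ if and only if $\Gamma_\pw<0$. For $\overline h=\overline\Phi=0$, some gain $\varrho<0$ gives asymptotic tracking on $\cW_\tot(K)$ if and only if $\Gamma_\tot<0$. In both cases every sufficiently negative gain then works, with an exponential transient.
\end{thm}
\begin{pf}
Mark the quantities of the network system by a superscript $0$. We have $M(w)=M^0(w)\otimes e^{AT(w)}$, so $\Lambda_*=\alpha(A)+\Lambda_*^0$ by \eqref{Hpw} and \eqref{Htot}.

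For $\delta>0$ there is $C_\delta$ with $\|e^{-Z_{i\phi}t}\|\le C_\delta e^{(\alpha(-Z_{i\phi})+\delta)t}$ for $t\ge0$. Hence there is $a\ge0$, independent of $\varrho$, such that every word visible in block $i$ satisfies
\[
\|M_i^0(w)\|\le C_\delta\exp\big(aN+|\varrho|(s_iT_s+u_iT_u+\delta T)\big).
\]
The term $s_iT_s$ is absent for a non-persistent block. Along a chain, put
\[
b_r=\max_l\,(u_{i_l}-\Gamma_*)_+/(1-\theta),
\]
with the maximum over $l\le r$ for $*=\pw$ and over all $l$ for $*=\tot$. Clearly $u_{i_r}\le\Gamma_*+(1-\theta)b_r$. Also $s_{i_r}\le\Gamma_*-\theta b_r$. If $b_r=0$, this follows from $s_{i_r}\le\theta u_{i_r}+(1-\theta)s_{i_r}\le\Gamma_*$. Otherwise it follows from $\theta u_{i_l}+(1-\theta)s_{i_r}\le\Gamma_*$ for the maximizing $l$. Therefore
\[
s_{i_r}T_s+u_{i_r}T_u\le\Gamma_*T+b_r(T_u-\theta T).
\]
The multipliers $(a,|\varrho|b_r)$ are $*$-ordered, so
\begin{equation}\label{gain}
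\Lambda_*\le\alpha(A)+|\varrho|(\Gamma_*+\delta)+a/\tau .
\end{equation}
If $\Gamma_*<0$, take $\delta=-\Gamma_*/2$ and $|\varrho|$ large, and apply Theorem~\ref{T1}.

Conversely, let $\Gamma_*=\theta u_i+(1-\theta)s_j\ge0$ and let $\varrho<0$. Take a sojourn of length $\theta t$ in a mode attaining $u_i$, and a sojourn of length $(1-\theta)t+C_1$ in a mode of $\cP_s$ attaining $s_j$. Join them in the order given by $\preceq$, using Lemma~\ref{Lglue}(b). If $i=j$, use Lemma~\ref{Lglue}(a) and put the second sojourn last. For a large fixed $C_1$, the resulting word lies in $\cW_*(0)$ for all $t>0$. Since $\|e^{Ft}\|\ge e^{\alpha(F)t}$ for any $F$, and $\alpha(A)\ge0$, its transition matrix has norm at least $ce^{|\varrho|\Gamma_*t}\ge c$. By \eqref{nec}, tracking fails. $\blacksquare$
\end{pf}

\section{Illustrative examples}\label{S4}
Both examples have $p=1$, $A=0$ and $\varrho=-1$, and are solved analytically.

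\noindent\textbf{1) The direction of the coupling matters.}
Let $\cP_s=\{1\}$, $\cP_u=\{2\}$, $\cV_1=\{1\}$ and $\cV_2=\{1,2\}$, with pure migration. Let $Z_1=1$ and, for $k\ge2$, let $Z_2$ be one of
\[
Z'=\begin{bmatrix}-1&0\\1&-k\end{bmatrix},\qquad
Z''=\begin{bmatrix}-1&1\\0&-k\end{bmatrix}.
\]
All edges of mode~2 are repelling. The edge between the followers points to agent~2 under $Z'$ and to agent~1 under $Z''$. For $k=2$, all edges of $Z'$ have weight $-1$.

By Lemma~\ref{Lgraph} the blocks are the two agents, with $s_1=-1$, $u_1=1$, $s_2=-\infty$ and $u_2=k$ in both cases. The blocks are scalar with unit jumps, so \eqref{gain} holds with $a=\delta=0$. Together with the converse part of Theorem~\ref{T2}, this gives the exact tracking ranges for every $\tau$ and $K$:
\begin{center}
\begin{tabular}{c|cc}
 & $\cW_\pw(K)$ & $\cW_\tot(K)$, unperturbed\\ \hline
$Z'$ & $\theta<1/2$ & $\theta<1/(k+1)$\\
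$Z''$ & $\theta<1/(k+1)$ & $\theta<1/(k+1)$
\end{tabular}
\end{center}
The ratio condition of \citet{X25} requires $\theta<1/(k+1)$ in all four cases. For $Z'$ under the piecewise conditions, it is thus conservative by a factor of at least $(k+1)/2$. The two networks have identical blocks and different ranges, so no test applied to each block separately can be exact.

\noindent\textbf{2) Tracking at the critical rate.}
For $Z'$ with $\theta=1/2$, we have $\Lambda_\pw=0$ and tracking fails. We now give an OMAS with $\Lambda_\pw=0$ that does achieve ultimately bounded tracking.

Let $\cP_s=\{1,2\}$, where both modes have the path $0\to1\to2$ with unit weights. Let $\cP_u=\{3\}$, with one follower and a leader edge of weight $-1$. With the unit vectors $e_1,e_2\in\mathbb R^2$ and $\mu=e^{3/2}/2>1$, put
\[
J_{12}=J_{21}=\mu e_1e_2^\top,\quad J_{3\phi}=e_2^\top,\quad J_{\phi3}=e_1\quad(\phi=1,2).
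\]
Take $\tau=5/2$ and $\theta=1/5$. The components of the excess satisfy
\begin{equation}\label{ex}
\tfrac12B_1+\tfrac32B_2=\tfrac12(N-T_s)+T_u,\quad 2B_1+B_2=2N-T_s .
\end{equation}
For $\phi\in\cP_s$ we have $e_2^\top e^{F_\phi\ell}e_1=\ell e^{-\ell}$ and $\|e^{F_\phi\ell}\|\le(1+\ell)e^{-\ell}$. Moreover,
\[
\ln(\mu\ell e^{-\ell})=\tfrac12-\tfrac\ell2-f(\ell),\quad f(\ell)=\tfrac\ell2-1-\ln\tfrac\ell2\ge0 .
\]

Fix $K$ and a word in $\cW_\pw(K)$ of duration $T\ge1$. Let $N_3$ count the switchings into or out of mode~3. Let $\ell_1,\dots,\ell_n$ be the lengths of the sojourns in $\cP_s$, increased by $1$ for a sojourn that begins or ends the word. Put $R=1+N_3+\sum_jf(\ell_j)$. Since $N-N_3\le n\le N+1-N_3/2$, the first identity in \eqref{ex} gives
\begin{equation}\label{exM}
\ln\|M(w)\|\le2+T_u+\sum_j\ln(\mu\ell_je^{-\ell_j})\le C-R/4 .
\end{equation}
The second identity gives, for every $s$,
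\[
-2K_1-2-\sum_j(\ell_j-2)_+\le B_2(s,t_f)\le K_2 .
\]
We have $(\ell-2)_+\le C(\sqrt{f(\ell)}+f(\ell))$ and $n\le CT$. By the Cauchy--Schwarz inequality, $B_2(\cdot,t_f)$ therefore stays in an interval of length $C(\sqrt{TR}+R)$. This function consists of $N_3+1\le R$ affine pieces, each with slope at least $1/5$ in modulus. Hence $T\le CR(\sqrt{TR}+R)$, which gives $R\ge cT^{1/3}$. By \eqref{exM},
\[
H_\pw(T,K)\le Ce^{-cT^{1/3}} .
\]
This bound is integrable, so the last step in the proof of Theorem~\ref{T1} yields ultimately bounded tracking.

On the other hand, consider a cycle made of a sojourn of length $k/2$ in mode~3 and $k$ sojourns of length $2$ alternating between modes 1 and 2. With its closing switching, it has excess $(1,0)$ and multiplies the error by $1/\mu$. Run $k$ cycles, omit the last closing switching, and prolong the last sojourn by a sufficiently large multiple of $k$. The result is a word in $\cW_\pw(0)$ with $T\ge k^2$ and $\|M\|\ge e^{-Ck}$. Thus $\Lambda_\pw=0$.

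Consequently, the exponential transient cannot be omitted from Theorem~\ref{T1}(i), and the left-hand side of \eqref{Hpw} cannot be replaced by $e^{-o(T^{1/3})}$.

\section{Conclusion}\label{S5}
For linear OMASs with finitely many modes, we have characterized ultimately bounded tracking with an exponential transient under piecewise ADT and ratio conditions, and unperturbed asymptotic tracking under their whole-interval versions. The two criteria differ only in whether the multipliers may increase along a chain of blocks. Three questions are left open. When $\Lambda_\pw=0$, tracking with a non-exponential transient may hold or fail, and we have no test for it. The optimal power of $T$ in the lower bound of \eqref{Hpw} lies between $1/3$ and $1/2$. Finally, the constant in \eqref{rateq} is not explicit, so we have no a priori bound on the order $q$ needed for a certificate.

\end{document}
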